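\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{example*}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\rma}{\pi_{\mathrm{RMA}}}
\newcommand{\TP}{\mathrm{TP}}

\title{RankSEG-RMA Revisited: A Short Proof via Leave-One-Out Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RankSEG segments an image by choosing the mask with the largest expected Dice
score. The reciprocal moment approximation (RMA) of Wang and Dai makes this
score cheap to evaluate. Their main theorem bounds the reciprocal moments of a
Poisson-binomial variable, and bounds the error of RMA by $2/(\mu+\tau)$, where
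$\mu$ is the expected foreground volume and $\tau$ is the predicted volume. Its
proof passes through generating functions, a binomial comparison, a quoted
binomial inequality and a term-by-term error estimate. In this paper, we derive
the whole theorem from two identities, obtained by counting background pixels
and foreground pixels. The only other tools are Jensen's inequality and
Chebyshev's sum inequality. The error bound no longer depends on the upper
bound for the reciprocal moment, and it improves to $1/(\mu+\tau+1)$, which is
attained.
\end{abstract}

\section{Introduction}

In image segmentation, a predicted mask is usually judged by its overlap with
the true mask, for instance by the Dice score. RankSEG \citep{dai2023} predicts
the mask that maximizes the expected value of this score under conditionally
independent labels. The expected score is a weighted sum of reciprocal moments
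of Poisson-binomial variables, and these are costly to compute for large images.

\citet{wang2025} avoid this cost by replacing the random volume in each
denominator with the expected foreground volume. They justify this
\emph{reciprocal moment approximation} (RMA) by a theorem with two parts: a
two-sided bound on the reciprocal moment, which they credit to
\citet{dai2023}, and a bound on the resulting error in expected Dice.

Their proof is indirect in two places.
(1) The upper bound on the moment is reduced to the binomial case through an
integral of a generating function, and the binomial case is then quoted from
\citet{wooff1985}.
(2) The error bound is deduced from that upper bound one pixel at a time, by
splitting each error into two pieces and estimating both.

\paragraph{Contribution.}
We replace both steps with \textbf{leave-one-out sums}.
\begin{itemize}
  \item We prove the moment bound directly, including its factor $(d+1)/d$ and
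  for every real $\tau\ge1$. No integral, generating function or result about
  the binomial distribution is used.
  \item We prove the error bound from Jensen's inequality alone. The pixel-wise
  errors are nonnegative and one identity controls their total, so they need
  not be estimated separately.
  \item The shorter argument gives the sign of the error and the best constant
  (Theorem~\ref{thm:main}). It also shows that the error bound needs only
  pairwise independence (Proposition~\ref{prop:dep}).
\end{itemize}
Appendix~\ref{app:main} contains the complete proof of the theorem.

\section{Background}

This section fixes notation, states the theorem to be proved, and reviews the
earlier arguments.

The image is fixed throughout. Its labels $B_1,\dots,B_d$ are independent
Bernoulli variables with means $p_1,\dots,p_d\in[0,1]$. Write
$[d]=\{1,\dots,d\}$ and
\[
  \Gamma=\sum_{j=1}^d B_j,\qquad \Gamma_{-j}=\Gamma-B_j,\qquad
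  \mu=\E\Gamma=\sum_{j=1}^d p_j .
\]

\subsection{Expected Dice and its reciprocal moment approximation}

For a predicted mask $\I\subseteq[d]$ of volume $\tau=|\I|$, the expected Dice
score and its approximation are
\begin{equation}\label{eq:pi}
  \pi(\I)=\sum_{j\in\I}\E\Big(\frac{2p_j}{\Gamma_{-j}+\tau+1}\Big),
  \qquad
  \rma(\I)=\sum_{j\in\I}\frac{2p_j}{\mu+\tau+1}.
\end{equation}
Below, an upper bound of the form $1/0$ is read as $+\infty$.

\begin{theorem}[{\citealp[Theorem 2]{wang2025}}]\label{thm:wd}
For every real $\tau\ge1$,
\begin{equation}\label{eq:moment}
  \frac{1}{\mu+\tau}\;\le\;\E\frac{1}{\Gamma+\tau}\;\le\;
  \frac{1}{\frac{d+1}{d}\mu+\tau-1}.
\end{equation}
For every $\I\subseteq[d]$, with $\tau=|\I|$,
\begin{equation}\label{eq:old}
  |\rma(\I)-\pi(\I)|\le\frac{2}{\mu+\tau}.
\end{equation}
\end{theorem}

\subsection{Earlier proofs and related bounds}

\paragraph{The moment bound.}
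The lower bound in \eqref{eq:moment} is Jensen's inequality, in earlier work
and here. For the upper bound, \citet[Appendix C]{wang2025} use the formula
$\E(\Gamma+\tau)^{-1}=\int_0^1t^{\tau-1}\,\E t^{\Gamma}\,dt$ of
\citet{chao1972}. The AM--GM inequality replaces $\Gamma$ by a binomial
variable with the same mean, and the result they quote from \citet{wooff1985}
is the upper bound in \eqref{eq:moment} for that variable.
\citet[Lemma 4.1]{haeupler2014} use the same integral to obtain the weaker
upper bound $(\mu+\tau-1)^{-1}$.

\paragraph{The error bound.}
\citet{wang2025} deduce \eqref{eq:old} by applying \eqref{eq:moment} to each
$\Gamma_{-j}$ and then correcting for the difference between $\E\Gamma_{-j}$
and $\mu$. One printed step, $[x(x-1)]^{-1}\le x^{-2}$ with $x=\mu+\tau$, has
the inequality reversed. The statement \eqref{eq:old} is nevertheless true, as
our proof confirms.

\paragraph{Related bounds.}
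\citet{borges2024} bound the relative error of a similar approximation, with
denominator $\mu+\tau$. For dependent labels, \citet[Theorem 2]{wang2026} use a
bound on the reciprocal moment in terms of the mean and variance. That bound
does not recover \eqref{eq:moment}: when $\tau=1$ and all $p_j=1/2$, it gives
$3/(d+3)$, whereas \eqref{eq:moment} gives $2/(d+1)$.

\section{RMA via leave-one-out sums}

\subsection{Reciprocal moment bound and sharp approximation error}

We prove Theorem~\ref{thm:wd} in the following stronger form.

\begin{theorem}[RMA with a sharp error bound]\label{thm:main}
The inequalities \eqref{eq:moment} hold for every real $\tau\ge1$. Moreover,
for every $\I\subseteq[d]$, with $\tau=|\I|$,
\begin{equation}\label{eq:new}
  0\;\le\;\pi(\I)-\rma(\I)\;\le\;\frac{1}{\mu+\tau+1}.
\end{equation}
\end{theorem}

Both parts come from giving each pixel the random weight $(\Gamma+\tau)^{-1}$
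and adding up.
(i) The expected weight of the background pixels is a linear function of the
reciprocal moment. It is also a sum of products of two oppositely ordered
sequences, so Chebyshev's sum inequality applies and leads to
\eqref{eq:moment}.
(ii) The weights of the foreground pixels and of the $\tau$ predicted pixels add
up to exactly $1$. RMA replaces each weight by $(\mu+\tau+1)^{-1}$, which on
average underestimates every term and lowers the total by only
$(\mu+\tau+1)^{-1}$. The Dice score is the part of this total carried by the
true positives, and it loses no more than the total does.

The ingredients are standard. Leaving out one Bernoulli variable is the basic
device of the Chen--Stein method \citep{chen1975}. To order the two sequences
in (i), we compare two pixels with the others held fixed, as one does to prove
that an optimal prediction ranks pixels by probability
\citep{lewis1995,dai2023}.

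\begin{example*}
Let $\I$ be nonempty, with $p_j=1$ on $\I$ and $p_j=0$ elsewhere. Then
$\mu=\tau$, $\pi(\I)=1$ and $\rma(\I)=2\tau/(2\tau+1)$. Thus the upper bound in
\eqref{eq:new} is attained for all $1\le\tau\le d$.
\end{example*}

\subsection{Approximation error for dependent labels}

Argument (ii) uses very little of the independence assumption. The next
statement records what it does use, and is not needed for
Theorem~\ref{thm:main}. Let $\TP=\sum_{j\in\I}B_j$, so that the Dice score of a
nonempty mask $\I$ is $2\TP/(\Gamma+\tau)$.

\begin{proposition}\label{prop:dep}
Let the Bernoulli variables $B_1,\dots,B_d$ have any joint distribution, and let
$\kappa\ge0$ satisfy $\E(\Gamma\mid B_j)\le\mu+\kappa$ almost surely for all
$j$. Then for every nonempty $\I\subseteq[d]$, with $\tau=|\I|$,
\[
  0\;\le\;\E\frac{2\TP}{\Gamma+\tau}-\frac{2\sum_{j\in\I}p_j}{\mu+\tau+\kappa}
  \;\le\;\frac{\kappa}{\mu+\tau+\kappa}.
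\]
\end{proposition}

For pairwise independent labels, $\E(\Gamma\mid B_j)=\mu-p_j+B_j$, so we may
take $\kappa=1$. The expected Dice score then satisfies the same bound as in
\eqref{eq:new}.

\section{Conclusion}

We have proved the main theorem of RankSEG-RMA by two short computations with
finite sums, and have reduced the constant in its error bound from $2$ to the
optimal value $1$. As in the original theorem, the bounds concern one class at
a time and assume that the probabilities $p_j$ are known. They do not cover
estimation error or the resolution of overlaps between classes.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use two textbook facts. Jensen's inequality gives $\E(1/Z)\ge1/\E Z$ for
$Z>0$. Chebyshev's sum inequality gives
$\sum_ju_jv_j\le\frac1d\sum_ju_j\sum_jv_j$ whenever
$(u_i-u_j)(v_i-v_j)\le0$ for all $i,j$; it is the sum of these hypotheses.
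Sums without a stated range run over $[d]$.

\begin{proof}
If $\I=\emptyset$, both scores vanish and \eqref{eq:new} is trivial. So let
$\tau\ge1$, and put
\[
  r=\E\frac1{\Gamma+\tau},\qquad
  a_j=\E\frac1{\Gamma_{-j}+\tau},\qquad
  b_j=\E\frac1{\Gamma_{-j}+\tau+1}.
\]
Since $B_j$ is independent of $\Gamma_{-j}$, we have
$(1-p_j)a_j=\E\frac{1-B_j}{\Gamma+\tau}$ and
$p_jb_j=\E\frac{B_j}{\Gamma+\tau}$. Summing over $j$ gives
\begin{equation}\label{eq:sums}
  \sum_j(1-p_j)a_j=(d+\tau)r-1,
  \qquad
  \sum_jp_jb_j=1-\tau r .
\end{equation}

\medskip\noindent\emph{The moment bound \eqref{eq:moment}.}
The lower bound is Jensen's inequality. For the upper bound, note first that
$\sum_ja_j\le(d+1)r$, because for every outcome
\[
  \sum_j\frac{\Gamma+\tau}{\Gamma_{-j}+\tau}
  =d+\sum_{j:\,B_j=1}\frac1{\Gamma+\tau-1}\le d+1 .
\]
Next, for $i\ne j$ and $W=\Gamma-B_i-B_j$, averaging over $B_j$ in $a_i$ and
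over $B_i$ in $a_j$ gives
\[
  a_i-a_j=(p_i-p_j)\,\E\Big(\frac1{W+\tau}-\frac1{W+\tau+1}\Big).
\]
Thus the sequences $(a_j)$ and $(1-p_j)$ are oppositely ordered. By
\eqref{eq:sums} and Chebyshev's sum inequality,
\[
  (d+\tau)r-1=\sum_j(1-p_j)a_j
  \le\Big(1-\frac\mu d\Big)\sum_ja_j
  \le\Big(1-\frac\mu d\Big)(d+1)\,r .
\]
This rearranges to $\big(\frac{d+1}{d}\mu+\tau-1\big)r\le1$.

\medskip\noindent\emph{The error bound \eqref{eq:new}.}
Let $\tau=|\I|$ and $c=(\mu+\tau+1)^{-1}$. Jensen's inequality and
$\E\Gamma_{-j}\le\mu$ give $b_j\ge c$, while $\Gamma_{-j}+1\ge\Gamma$ gives
$b_j\le r$. Hence $0\le p_j(b_j-c)\le r-c$ for every $j$, and
\[
  0\le\pi(\I)-\rma(\I)=2\sum_{j\in\I}p_j(b_j-c)
  \le\tau(r-c)+\sum_{j=1}^dp_j(b_j-c)=1-(\tau+\mu)c=c .
\]
In the second inequality, one copy of the sum over $\I$ is bounded by
$\tau(r-c)$ and the other is extended to $[d]$. The equality after it is
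\eqref{eq:sums}.
\end{proof}

\section{Proof of Proposition~\ref{prop:dep}}

\begin{proof}
Let $\varepsilon=(\Gamma+\tau)^{-1}-(\mu+\tau+\kappa)^{-1}$. Jensen's
inequality, conditional on $B_j$, gives $\E(\varepsilon\mid B_j)\ge0$. So
$\E(B_j\varepsilon)\ge0$ and $\E((1-B_j)\varepsilon)\ge0$ for every $j$. Both
$2\TP$ and
\[
  \Gamma+\tau-2\TP=\sum_{j\in\I}(1-B_j)+\sum_{j\notin\I}B_j
\]
are sums of terms of the form $B_j$ or $1-B_j$. Therefore
\[
  0\le\E(2\TP\,\varepsilon)\le\E\big((\Gamma+\tau)\varepsilon\big)
  =\frac{\kappa}{\mu+\tau+\kappa},
\]
and $\E(2\TP\,\varepsilon)$ is the difference in the statement.
\end{proof}

\end{document}
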